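# A Short Correctness Proof for the Ishii–Kuno Algorithm over the Tricriteria Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the pivoting algorithm of Ishii and Kuno is finite and globally minimizes one criterion over the efficient set of a triobjective linear program. As in their work, the feasible set is nonempty, bounded and nondegenerate. Each stage must stop at the weight specified in their text; an example shows that the loop test in their pseudocode can give a wrong answer. The proof rests on one inequality: lowering the weight of a criterion cannot raise its value at a weighted-sum optimum. The same inequality yields their theorem on marginally efficient points for two or more criteria, and shows that one of the three stages is enough.

**Key words:** Multiple objective linear programming, efficient set, nadir value, global optimization, parametric simplex algorithm.

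## 1. Introduction

In multiple objective linear programming, several linear criteria are to be maximized over a polytope. The best value of a criterion on the efficient set comes from an ordinary linear program. Its worst value there, the *nadir value*, is harder to find, because the efficient set is usually nonconvex and payoff tables can misjudge the value badly [9]. Computing it is a special case of optimization over the efficient set, a subject begun by Philip [12] and developed by Benson [2], among others.

For three criteria, Ishii and Kuno [10] proposed a parametric simplex algorithm that moves the weight vector around the triangle of weights, just inside its boundary. Their main result (Theorem 3.3 in [10]) states that, on a nondegenerate polytope, this algorithm is finite and finds a global minimum. Their argument has three parts. It combines Benson's extreme point theorem with a partition of the weight space into cones, in order to locate an optimum among the *marginally efficient* extreme points. It then analyzes the ratio test and dual degeneracy. Finally, it argues that all such points are inspected.

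The closest later work is that of Ehrgott and Tenfelde-Podehl [4]. By a short domination argument, which needs no linearity, they showed that nadir values are determined by the efficient solutions of the subproblems with one criterion deleted. The idea of reducing three criteria to two is therefore known. That reduction alone does not prove the theorem of [10], since the algorithm visits only some of the efficient solutions of each subproblem. One must still pass to extreme points and match them with the points visited, ties included. Alves and Costa [1] gave an exact method for any number of criteria that searches regions of the weight space.

In this paper, we avoid the question of which points are visited. For any efficient solution, we write down a weight on the path of the algorithm at which *every* weighted-sum optimum has a value of the chosen criterion that is no larger. It then suffices that the algorithm hold *some* optimum at each weight on its path, which is the usual invariant of the parametric simplex method [6]. The comparison inequality is the classical monotonicity argument for penalty functions (see e.g. [11]); our contribution is its use here. We need no extreme point theorem for the efficient set, no partition into cones and no enumeration argument.

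One correction is necessary. Section 3 of [10] opens by specifying the weight at which each stage ends, but the pseudocode does not test for that weight. Read literally, the pseudocode can return an inefficient point. We prove the theorem for the algorithm whose stages end as specified.

Section 2 proves the inequality and deduces the theorem on marginally efficient points. Section 3 describes the algorithm and proves the main theorem. Section 4 gives the counterexample to the printed loop test and a shorter form of the algorithm.

## 2. Structure of the Weight Space

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose throughout that

$$X=\{x\in\mathbb R^n\mid Ax=b,\ x\ge 0\}$$

is nonempty and bounded. Let $C\in\mathbb R^{p\times n}$ have rows $c^1,\dots,c^p$, where $p\ge2$. A point $\bar x\in X$ is *efficient* if no $x\in X$ satisfies $Cx\ge C\bar x$ and $Cx\ne C\bar x$. We write $X_E$ for the set of efficient points. For a given index $i$, the problem is

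$$\mathrm P\quad\left|\ \begin{array}{ll}\text{minimize}&f(x)=c^ix\\ \text{subject to}&x\in X_E.\end{array}\right.$$

### 2.1. Positive weights and efficiency

For a row vector $\lambda\in\mathbb R^p$, consider

$$\mathrm Q(\lambda)\quad\left|\ \begin{array}{ll}\text{maximize}&\lambda Cx\\ \text{subject to}&x\in X.\end{array}\right.$$

Put $\Delta=\{\lambda\mid\lambda>0,\ \sum_k\lambda_k=1\}$. The following fact is standard [5, 8]; we recall its proof for completeness.

**Lemma 2.1.** *A point $\bar x\in X$ is efficient if and only if it solves $\mathrm Q(\lambda)$ for some $\lambda\in\Delta$.*

*Proof:* If $\lambda>0$, any point dominating $\bar x$ has a larger value of $\lambda Cx$. This gives sufficiency. Conversely, let $e=(1,\dots,1)$. An efficient $\bar x$ maximizes $eCx$ subject to $x\in X$ and $Cx\ge C\bar x$. By linear programming duality, some $u\ge0$ satisfies $eCx+uC(x-\bar x)\le eC\bar x$ for all $x\in X$. Thus $\bar x$ solves $\mathrm Q(e+u)$, and we normalize $e+u$. ∎

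### 2.2. Lowering a single weight

For $\epsilon\ge0$, define

$$L_i(\epsilon)=\Big\{\lambda\ \Big|\ \sum_k\lambda_k=1,\quad \lambda_i=\epsilon,\quad \lambda_k\ge\epsilon\text{ for all }k\Big\}.$$

Note that $L_i(\epsilon)\subset\Delta$ when $\epsilon>0$. We move a given weight directly away from the $i$th unit vector $e^i$ until it meets this set.

**Lemma 2.2.** *Let $\bar x$ solve $\mathrm Q(\bar\lambda)$, where $\bar\lambda\in\Delta$. For $0\le\epsilon<\min_k\bar\lambda_k$, put*

$$\lambda^\epsilon=(1+t)\bar\lambda-te^i,\qquad t=\frac{\bar\lambda_i-\epsilon}{1-\bar\lambda_i}>0 .$$

*Then $\lambda^\epsilon\in L_i(\epsilon)$, and every optimal solution $x$ of $\mathrm Q(\lambda^\epsilon)$ satisfies $f(x)\le f(\bar x)$.*

*Proof:* The components of $\lambda^\epsilon$ sum to one, the $i$th equals $\epsilon$, and the others are $(1+t)\bar\lambda_k>\epsilon$. The optimality of $\bar x$ and of $x$ gives

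$$t\,c^i(x-\bar x)=(1+t)\underbrace{\bar\lambda C(x-\bar x)}_{\le\,0}-\underbrace{\lambda^\epsilon C(x-\bar x)}_{\ge\,0}\le0.\qquad ∎$$

In the terminology of [10], an efficient extreme point is *marginally efficient* if it also solves $\mathrm Q(\lambda)$ for some nonzero $\lambda$ that is not strictly positive. The next result contains Theorem 2.3 of [10]. It is not needed in Section 3.

**Theorem 2.3.** *Problem P has an optimal solution that is an extreme point of $X$ and solves $\mathrm Q(\lambda)$ for some $\lambda\in L_i(0)$. In particular, this solution is marginally efficient.*

*Proof:* Let $V$ be the finite set of efficient extreme points that solve $\mathrm Q(\lambda)$ for some $\lambda\in L_i(0)$. Take any $\bar x$ in the nonempty set $X_E$, with a weight $\bar\lambda$ from Lemma 2.1. For each small $\epsilon>0$, choose an extreme point solving $\mathrm Q(\lambda^\epsilon)$. Some point $x$ is chosen along a sequence $\epsilon\to0$. It is efficient by Lemma 2.1 and solves $\mathrm Q(\lambda^0)$ by continuity, so $x\in V$. By Lemma 2.2, $f(x)\le f(\bar x)$. Hence a minimizer of $f$ on $V$ solves P. ∎

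## 3. The Parametric Algorithm for Three Criteria

From now on $p=3$. We use the following consequence of Assumption 2.1 of [10].

**Assumption 3.1.** The matrix $A$ has rank $m$, and every extreme point of $X$ has exactly $m$ positive components.

An extreme point $x$ then has a unique basis. Let $J_N$ be its set of nonbasic indices, and let $\bar c^k_j$ be the relative profit of column $j$ for the criterion $c^k$, so that

$$c^k(y-x)=\sum_{j\in J_N}\bar c^k_jy_j\qquad\text{for all }y\in X.\tag{3.1}$$

Every simplex pivot has positive step length. Consequently, $x$ solves $\mathrm Q(\lambda)$ if and only if $\sum_k\lambda_k\bar c^k_j\le0$ for all $j\in J_N$. Moreover, the simplex method is finite on $X$ and on each of its faces.

### 3.1. One stage of the search

A stage traverses the segment $L_3(\epsilon)$, parametrized as

$$\lambda(\mu)=(1-\epsilon-\mu,\ \mu,\ \epsilon),\qquad \epsilon\le\mu\le1-2\epsilon.$$

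At the current extreme point $x$, the relative profit of column $j$ in $\mathrm Q(\lambda(\mu))$ is

$$r_j(\mu)=\bar c^1_j+\alpha_j\epsilon+\beta_j\mu,\qquad\text{where }\alpha_j=\bar c^3_j-\bar c^1_j,\quad\beta_j=\bar c^2_j-\bar c^1_j .$$

The algorithm never assigns a value to $\epsilon$. As in the usual perturbation technique [3], it compares expressions $u+v\epsilon$ by the lexicographic order of $(u,v)$. There are finitely many bases, so only finitely many comparisons can arise. Hence there is an $\epsilon_0\in(0,1/3)$ such that all of them agree with the numerical comparisons for every $\epsilon\in(0,\epsilon_0)$. *We may therefore analyze one and the same run with any $\epsilon$ in this interval.*

**procedure** SEARCH_EDGE

**while** $r_j(1-2\epsilon)>0$ for some $j\in J_N$ **do**

1. Let $J_\alpha=\arg\min\{-(\bar c^1_j+\alpha_j\epsilon)/\beta_j\mid j\in J_N,\ \beta_j>0\}$ and $F=\{y\in X\mid y_j=0\text{ for }j\in J_N\setminus J_\alpha\}$.
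2. If $|J_\alpha|=1$, pivot that column into the basis and update $x$.
3. If $|J_\alpha|>1$, use the simplex method on $F$ twice: record an extreme point minimizing $f$ on $F$, and then replace $x$ by an extreme point maximizing $(c^2-c^1)y$ on $F$.
4. Record $x$, and update $J_N$ and the relative profits.

The lexicographic minimum in step 1 is the rule of [10], which maximizes $\bar c^1_j/\beta_j$ and then $\alpha_j/\beta_j$. Step 3 is their procedure DEGENERACY. The loop test ends the stage as soon as $x$ is optimal for the final weight $(\epsilon,1-2\epsilon,\epsilon)$. This test is the only substantive change from their pseudocode.

**Lemma 3.1.** *Let $0<\epsilon<\epsilon_0$, and start SEARCH_EDGE at an extreme point solving $\mathrm Q(\lambda(\epsilon))$. Then:*

(a) *it stops after finitely many pivots, at a solution of $\mathrm Q(\lambda(1-2\epsilon))$;*

(b) *every point it records solves $\mathrm Q(\lambda)$ for some $\lambda\in L_3(\epsilon)$;*

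(c) *for every $\lambda\in L_3(\epsilon)$, either the starting point or a point recorded in step 4 solves $\mathrm Q(\lambda)$.*

*Proof:* Suppose that, at a loop test, $x$ solves $\mathrm Q(\lambda(\mu_0))$ for some $\mu_0\in[\epsilon,1-2\epsilon]$. This holds initially with $\mu_0=\epsilon$. Each $r_j$ is affine in $\mu$, and $r_j(\mu_0)\le0$. If the loop stops, then also $r_j(1-2\epsilon)\le0$ for all $j$, so $x$ is optimal throughout $[\mu_0,1-2\epsilon]$.

Otherwise some $r_j$ has positive slope and a zero in $[\mu_0,1-2\epsilon)$. No $r_j$ of positive slope has a zero below $\mu_0$. Thus the minimum in step 1, which is the least zero $\mu_1$ of these functions, lies in $[\mu_0,1-2\epsilon)$, and $x$ is optimal throughout $[\mu_0,\mu_1]$. Since $r_j(\mu_1)=0$ for $j\in J_\alpha$, identity (3.1) shows that every point of $F$ solves $\mathrm Q(\lambda(\mu_1))$. The points recorded in this pass, including the new $x$, lie in $F$. This proves (b), and the next test is reached with $\mu_1$ in place of $\mu_0$.

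A pivot on any column $j\in J_\alpha$ stays in $F$ and strictly increases $(c^2-c^1)x$, because $\beta_j>0$. Hence every pass strictly increases this quantity, whether it uses step 2 or step 3. No extreme point can occur at two loop tests, and (a) follows. The successive intervals of optimality cover $[\epsilon,1-2\epsilon]$, which gives (c). ∎

### 3.2. The algorithm and its correctness

The function $f$ below remains fixed when the criteria are renamed.

**algorithm** MIN_CRITERION

1. Solve $\mathrm Q(1-2\epsilon,\epsilon,\epsilon)$ by the simplex method, and record the optimal extreme point $x$.
2. Do the following three times: call SEARCH_EDGE, and then rename $(c^1,c^2,c^3):=(c^2,c^3,c^1)$, together with their relative profits.
3. Return a recorded point $x^*$ with the least value of $f$.

In [10], the first step is carried out by maximizing $c^1x$ and then raising $\epsilon$ from zero. This is one way of choosing the entering columns, and any choice will do.

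**Theorem 3.2.** *Let $p=3$, and let $X$ be nonempty, bounded and satisfy Assumption 3.1. With the loop test of Section 3.1, MIN_CRITERION stops after finitely many pivots and returns a globally optimal solution of P.*

*Proof:* The final weight of a stage becomes, after renaming, the initial weight of the next. Lemma 3.1 therefore applies to the three stages in turn. In the original numbering, they traverse $L_3(\epsilon)$, $L_1(\epsilon)$ and $L_2(\epsilon)$. The run is finite by part (a), and all recorded points are efficient by part (b) and Lemma 2.1. In particular, $x^*\in X_E$.

Let $\bar x\in X_E$, with a weight $\bar\lambda\in\Delta$ from Lemma 2.1. Choose a positive $\epsilon$ smaller than $\epsilon_0$ and than every $\bar\lambda_k$; this choice does not affect the run. The weight $\lambda^\epsilon$ of Lemma 2.2 lies on $L_i(\epsilon)$. By Lemma 3.1(c), some recorded point $x$ solves $\mathrm Q(\lambda^\epsilon)$. Lemma 2.2 now gives

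$$f(x^*)\le f(x)\le f(\bar x).\qquad ∎$$

## 4. Computational Consequences

We report no experiments, but two points matter for an implementation.

First, the loop test cannot be left as printed in [10], where a stage continues as long as some $\beta_j$ is positive. Take $i=1$ and

$$X=\{x\in\mathbb R^3\mid x_1+x_2+x_3=1,\ x\ge0\},\qquad C=\begin{pmatrix}2&0&1\\2&1&1\\2&1&0\end{pmatrix}.$$

Here $X$ is nondegenerate, $C$ has full rank, and the minimizer of $f$ on $X$ is inefficient, as [10] assumes. The first column of $C$ strictly dominates the other two. Thus $(1,0,0)$ is the only efficient point, and the optimal value of P is $2$. At this point $\beta_2=1$ and $\beta_3=0$, so the printed loop pivots to $(0,1,0)$ and accepts the value $0$. That pivot takes place at $\mu=2-\epsilon$, where the first weight is $-1$. The test of Section 3.1 stops before it.

Second, the proof shows that part of the algorithm is redundant when only one criterion is to be minimized.

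**Corollary 4.1.** *Under the hypotheses of Theorem 3.2, number the criteria so that $i=3$. The conclusion of that theorem still holds if only the first stage is run and the minimization of $f$ on $F$ is omitted.*

*Proof:* The proof of Lemma 3.1 is unaffected by the omission. The last paragraph of the proof of Theorem 3.2 uses only the segment $L_3(\epsilon)$, the starting point, and the points recorded in step 4 of SEARCH_EDGE. ∎

Section 4 of [10] infers from experiments that no stage can be dropped. In exact arithmetic, Corollary 4.1 shows that a single stage suffices for a single criterion, in agreement with the reduction of Ehrgott and Tenfelde-Podehl [4]; see also their earlier report [7].
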